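# When Pairwise and Marginal Weights Agree Under Dependent Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo posterior distribution corrects for informative sampling by raising each likelihood contribution to a sampling weight. The weight may be the inverse of a marginal inclusion probability or a sum of inverse pairwise inclusion probabilities. The pairwise construction was proposed in order to enlarge the class of designs that give consistent inference. We ask whether it does. If either set of weights has worst-case error $e$ and the sampling fraction is $f=n/N$, we show that the other has error at most a constant times $e+\min\{1,e^2/f\}$. No factorization of inclusion probabilities is assumed. Designs built on finite affine planes attain this bound in both directions. Three sharp thresholds follow. Consistency always transfers from one weighting to the other exactly when $n$ is of order $N$. Root-$n$ consistency always transfers exactly when $n$ is at least of order $N^{2/3}$. Root-$n$ consistency of one guarantees consistency of the other exactly when $n/\sqrt N\to\infty$. At a constant sampling fraction we also give a necessary and sufficient condition for consistency that involves only first and second order inclusion probabilities.

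## 1. Introduction

An analyst of survey data wishes to fit a model to a population of $N$ units but observes only a sample, drawn under a design that may depend on the responses. Savitsky and Toth (2016) address this with a pseudo posterior in which sampled unit $i$ receives weight proportional to $1/\pi_i$, where $\pi_i$ is its inclusion probability. Their consistency result asks the pairwise inclusion probabilities to factor asymptotically, $\pi_{ik}\approx\pi_i\pi_k$.

Williams and Savitsky (2018) instead give unit $i$ a weight proportional to the sum of $1/\pi_{ik}$ over the other sampled units $k$. They replace pairwise factorization with conditions of third and fourth order, in the expectation that more designs become usable.

Both sets of conditions are only sufficient, so comparing them does not compare the estimators. We ask whether there is a design under which one weighting succeeds and the other fails, and how far apart their errors can be.

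### 1.1 Examples

*Example 1:* In a multi-stage household survey, most sampled pairs come from different primary units, which are selected almost independently. Williams and Savitsky (2018, Appendix B) explain informally why the two sets of weights then nearly coincide. That explanation does not apply when a positive fraction of all pairs remain dependent.

*Example 2:* A coin flip decides which half of the population is oversampled. The marginal weights are all equal, so they leave the imbalance uncorrected. A unit's pairwise weight depends on which other units were drawn, so it might detect the imbalance and remove it. We show that this cannot happen at a constant sampling fraction when the $\pi_{ik}$ are bounded away from zero. It can happen whenever the sampling fraction tends to zero, however slowly.

### 1.2 Consequences for Population Model Estimation

At a constant sampling fraction, the two pseudo posteriors are consistent under the same designs, and both need the ratios $\pi_{ik}/(\pi_i\pi_k)$ to become constant in mean square. Under the design conditions of Williams and Savitsky (2018), they merge in total variation for smooth parametric models. At small sampling fractions, either may converge at the root-$n$ rate while the other concentrates on a wrong value.

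These results concern the "full" pairwise weights, which are the subject of the consistency theorem in that paper. Its within-household weights, designed for populations of pairs such as spouses, are a separate construction.

### 1.3 Review of Related Methods

The closest work is Williams and Savitsky (2020). They give a consistency theorem for marginal weights when all but $O(N)$ pairs factor, and they note the numerical similarity of the two weightings. Other sufficient conditions for marginal weighting appear in Chauvet (2014) and Han and Wellner (2021). Yi, Rao and Li (2016) and Lumley and Huang (2023) weight pairwise likelihoods for mixed models. To our knowledge, no earlier result deduces the accuracy of marginal weights from that of pairwise weights, or determines the largest possible gap between them.

We borrow three ideas. Measuring uniform accuracy by an operator norm is standard in design-based inference; see Harshaw, Sävje and Wang (2022). Our proof treats the marginal weights as the solution of a symmetric matrix scaling problem (Sinkhorn 1964; Csima and Datta 1972). We compare sample and population scalings by strong convexity, following Rigollet and Stromme (2022), who treat independent samples and a given kernel. Here the sample is dependent and itself determines the kernel through its distribution, which is what yields a quadratic remainder. Finally, block designs have long been used to reproduce the pairwise probabilities of simple random sampling (Chakrabarti 1963), recently by Chen (2026) for counterexamples to asymptotic normality. Our designs use half of the parallel classes of such a block design.

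## 2. Comparing Pairwise and Marginal Weighting

### 2.1 Pseudo Posterior Distributions

We condition on the population $U=\{1,\dots,N\}$ and its data, so the design may depend on the data in any way. Let $S$ be the sample, $\delta_i$ its inclusion indicators, $n=\mathbb E|S|$ and $f=n/N$. With $\pi_{ii}=\pi_i$, define

$$X_i=\frac{\delta_i}{\pi_i},\qquad W_i=\frac1N\sum_{k\ne i}\frac{\delta_i\delta_k}{\pi_{ik}},\qquad R_{ik}=\frac{\pi_{ik}}{\pi_i\pi_k}=\mathbb E[X_iX_k].$$

Write $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Products and ratios of vectors are taken coordinatewise. Let $T=\langle X,1\rangle$, which has mean one, and let $\tau$ be its standard deviation. The normalized *marginal* and *pairwise* weights are

$$x=X/T,\qquad w=W/\langle W,1\rangle .$$

For $v\in\{x,w\}$, log likelihood contributions $\ell_i(\theta)$ and a prior $\Pi$, the pseudo posterior is

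$$\Pi_v(d\theta)\propto\exp\{n\langle v,\ell(\theta)\rangle\}\,\Pi(d\theta).$$

The exponents on the likelihood contributions therefore sum to $n$.

### 2.2 Error functionals

For a random variable $Y$, let $\|Y\|_P=(\mathbb EY^2)^{1/2}$. The *error* of $v$ is

$$\varepsilon(v)=\sup_{\|g\|\le1}\|\langle v-1,g\rangle\|_P ,$$

where $g$ ranges over non-random vectors. This is the largest root mean square error of a weighted mean over standardized responses.

Let $\|a\|_x^2=\langle x,a^2\rangle$, a norm that involves only sampled units. We measure the discrepancy between the realized weights by

$$\Delta=\|w/x-1\|_x\ \ge\ \langle|w-x|,1\rangle .$$

### 2.3 Main result

We impose the following conditions for a constant $\kappa>1$.

**(B1)** (Comparable Inclusion Probabilities and Sample Sizes) $f/\kappa\le\pi_i\le\kappa f$ for all $i$, $\ n/\kappa\le|S|\le\kappa n$ almost surely, and $f\le1-1/\kappa$.

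**(B2)** (No Nearly Excluded Pairs) $R_{ik}\ge1/\kappa$ for all $i,k$.

**(B3)** (No Dominant Cluster) Almost surely, for each $i\in S$, at most $|S|/4$ of the units $k\in S$ have $k=i$ or $R_{ik}>\kappa$.

These conditions allow $f\to0$, and they allow every pair to remain dependent. Condition (B3) permits the large ratios that occur within clusters. Williams and Savitsky (2018) assume that the $\pi_{ik}$ are bounded away from zero and that the sampling fraction has a limit in $(0,1)$. For fixed size designs and large $N$, those two assumptions imply (B1)–(B3).

Below, $c$ and $C$ are positive constants that depend only on $\kappa$, and $\asymp$ denotes equality up to such factors.

**Theorem 2.1.** *Suppose (B1)–(B3) hold, and let $e=\min\{\varepsilon(x),\varepsilon(w)\}$. Then*

$$\max\{\varepsilon(x),\varepsilon(w)\}\le C\big(e+\min\{1,e^2/f\}\big),\tag{1}$$

$$\|\Delta\|_P\le C\big(\tau e+\min\{1,e^2/f\}\big).\tag{2}$$

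*Proof.* We use the enabling lemmas of Appendix A. Let $v\in\{x,w\}$ have error $e$, and put $t=e^2/f$.

By (5), $w_i\asymp x_i$. Hence $\Delta\le C$, and $\|\langle w-x,g\rangle\|_P\le C\|\langle v,|g|\rangle\|_P\le C(1+e)$ for $\|g\|\le1$. This proves both bounds when $t\ge1/(8\kappa^4)$.

For smaller $t$, Lemma A.6 and the second bound of Lemma A.7 give $|\varepsilon(w)-\varepsilon(x)|\le C(e+t)$, which is (1). Lemma A.6 and the first bound of Lemma A.7 give $\|\Delta\|_P\le C(\tau\varepsilon(x)+t)$. Since $\tau\le C$, (2) follows from (1). ∎

The bound (1) cannot be improved in either direction.

**Theorem 2.2.** *Let $q\ge11$ be prime, and let $L\ge1$ and $4\le m\le q^2/8$ be integers. On $N=2q^2L$ units there are two designs of fixed size $n=2mL$, with all $\pi_i=f$, that satisfy (B1)–(B3) for an absolute constant $\kappa$. Under the first,*

$$\varepsilon(x)\asymp m^{-1/2},\qquad \varepsilon(w)\asymp m^{-1/2}+\min\{1,1/(mf)\}.$$

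*Under the second, the same holds with $x$ and $w$ interchanged.*

The proof is in Section 4.

**Corollary 2.3.** *Fix sequences $n\le N$ with $n\to\infty$. Consider all sequences of designs that satisfy (B1)–(B3) for some fixed $\kappa$ and whose sample and population sizes are of these orders. Let $(v,v')$ be either $(x,w)$ or $(w,x)$. Each implication below holds for all these designs if and only if the condition beside it holds.*

| Implication | Condition |
|---|---|
| $\varepsilon(v)\to0\ \Rightarrow\ \varepsilon(v')\to0$ | $\liminf n/N>0$ |
| $\varepsilon(v)=O(n^{-1/2})\ \Rightarrow\ \varepsilon(v')=O(n^{-1/2})$ | $\liminf n/N^{2/3}>0$ |
| $\varepsilon(v)=O(n^{-1/2})\ \Rightarrow\ \varepsilon(v')\to0$ | $n/N^{1/2}\to\infty$ |

*Proof.* Sufficiency follows from (1), since $e=O(n^{-1/2})$ gives $e^2/f=O(N/n^2)$.

If a condition fails, take a subsequence on which its ratio tends to zero (first two rows) or stays bounded (third row). On this subsequence $f\to0$. We apply Theorem 2.2 there, choosing $q$ by Bertrand's postulate, and use simple random sampling elsewhere.

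For the first row, take $m\asymp\min\{n,1/f\}$, $L\asymp n/m$ and $q^2\asymp m/f$. One error tends to zero and the other is of order one. For the other rows, take $L=1$, $m\asymp n$ and $q^2\asymp N$. The errors are then of orders $n^{-1/2}$ and $n^{-1/2}+\min\{1,N/n^2\}$. ∎

## 3. Population Model

We translate these bounds to pseudo posteriors by a standard argument. Let $\Theta$ be a closed cube in $\mathbb R^d$ and let $G\ge1$. Constants in this section may also depend on $\Theta$ and $G$, which are held fixed along sequences.

**(M)** (Smooth, Identified Model) The partial derivatives of each $\ell_i$ of orders $1$ to $d+1$ are continuous and bounded by $G$. The prior density lies in $[1/G,G]$. For some interior point $\theta_U$ and all $\theta\in\Theta$,

$$\langle1,\ell(\theta)-\ell(\theta_U)\rangle\le-|\theta-\theta_U|^2/G.$$

Thus $\theta_U$ is the maximum likelihood estimate that a census would give. We call $\Pi_v$ *consistent* if $\mathbb E\,\Pi_v(|\theta-\theta_U|\ge\xi)\to0$ for every $\xi>0$.

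**Proposition 3.1.** *Suppose (B1)–(B3) and (M) hold.*

*(a) For $v\in\{x,w\}$ and $A>0$, $\ \mathbb E\,\Pi_v\big(|\theta-\theta_U|\ge A\varepsilon(v)\big)\le C/A^2$.*

*(b) Suppose either error is $O(n^{-1/2})$, $\ n/N^{2/3}\to\infty$, and the sample size is fixed or $\tau\to0$. Then $\mathbb E\|\Pi_w-\Pi_x\|_{TV}\to0$.*

*Proof.* (a) Let $Z=\sup_\theta|\langle v-1,\nabla\ell(\theta)\rangle|$. By the Sobolev embedding $H^d(\Theta)\subset C(\Theta)$, $Z^2$ is at most $C$ times a sum of integrals $\int\langle v-1,\partial^j\ell(\theta)\rangle^2d\theta$ with $1\le|j|\le d+1$. Hence $\mathbb EZ^2\le C\varepsilon(v)^2$.

With $u=|\theta-\theta_U|$, condition (M) gives

$$-Cu^2-Zu\le\langle v,\ell(\theta)-\ell(\theta_U)\rangle\le-u^2/G+Zu.$$

Since $Zu\le Z^2+u^2$, the normalizing integral of this centered pseudo likelihood is at least $cn^{-d/2}\exp(-nZ^2)$. For $\xi\ge4GZ$, the integral over $\{u\ge\xi\}$ is at most $Cn^{-d/2}\exp\{-n\xi^2/(4G)\}$. So $\Pi_v(u\ge\xi)\le C\exp\{-n\xi^2/(8G)\}$ for such $\xi$. Take $\xi=A\varepsilon(v)$, apply Markov's inequality to $Z^2$, and use $n\varepsilon(v)^2\ge1/\kappa$ from Lemma A.1(a).

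(b) Both errors are $O(n^{-1/2})$ by (1). If the sample size is fixed, then $1/T-1=\langle x-1,\pi/f\rangle$, so $\tau\le C\varepsilon(x)\to0$. In either case (2) gives $\sqrt n\|\Delta\|_P\to0$.

On the ball $\{u\le A/\sqrt n\}$, the two centered log pseudo likelihoods differ by at most $CA\sqrt n\,\Delta$. The pseudo posteriors conditioned on this ball therefore merge. By (a), each has expected mass $O(A^{-2})$ outside it. Let $A\to\infty$. ∎

## 4. Designs That Separate the Two Weightings

Constants in this section and in Appendix B are absolute.

### 4.1 Population Construction

The population has two strata. Each consists of $q^2$ households of $L$ individuals, and its households are labeled by the points of the plane $\mathbb F_q^2$. The lines of this plane have $q+1$ directions, with $q$ parallel lines in each. Fix a set $\mathcal D$ containing half of the directions, and put

$$r=\lceil2m/q\rceil+1,\qquad\sigma=\frac{q-r}{rq-1}.$$

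Then $2\le r\le q/2$ and $1/(2r)\le\sigma\le1/r$. With $f=m/q^2$, it follows that

$$\sigma^2\asymp\min\{1,1/(mf)\}.\tag{3}$$

### 4.2 Sampling from the Population

Fix integers $m_+,m_-$ with $m_++m_-=2m$ and $m/2\le m_-\le m$.

1. A fair coin labels one stratum *heavy* and the other *light*.
2. In the heavy stratum, draw a direction uniformly from $\mathcal D$. Take a simple random sample of $r$ lines in that direction, and then a simple random sample of $m_+$ of the $rq$ households on those lines.
3. In the light stratum, independently take a simple random sample of $m_-$ households.

All members of a selected household enter the sample.

### 4.3 Calculation of Weights

Let $\chi_i$ be $+1$ on the heavy stratum and $-1$ on the light one. Define

$$\omega=\frac{m_+-m}{m},\qquad\lambda=\frac{m_+(m_+-1)}{m_-(m_--1)},\qquad\zeta=\frac{\lambda^2(1-\sigma^2)-1}{2\{(1+\lambda)^2-\lambda^2\sigma^2\}}.$$

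The next result, proved in Appendix B, identifies $\omega$ and $\zeta$ as the imbalances left by the two weightings.

**Proposition 4.1.** *The design has $\pi_i=f$ and satisfies (B1)–(B3) for an absolute $\kappa$. For every $\|g\|\le1$,*

$$\|\langle x-1-\omega\chi,g\rangle\|_P+\|\langle w-1-\zeta\chi,g\rangle\|_P\le Cm^{-1/2}.$$

### 4.4 Results

*Proof of Theorem 2.2.* Both sets of weights are constant on households. Lemma A.1(a), applied to the population of households, shows that both errors are at least $cm^{-1/2}$. The vector $\chi$ is a random sign times a fixed unit vector, so Proposition 4.1 gives

$$\varepsilon(x)\asymp m^{-1/2}+\omega,\qquad\varepsilon(w)\asymp m^{-1/2}+|\zeta|.\tag{4}$$

For the first design, take $m_+=m_-=m$. Then $\omega=0$ and $\zeta=-\sigma^2/\{2(4-\sigma^2)\}$.

For the second, let $\alpha=(1-\sigma^2)^{1/4}$ and let $m_-$ be an integer nearest to $2m\alpha/(1+\alpha)$. Then $\lambda=\alpha^{-2}+O(1/m)$, so $\zeta=O(1/m)$. Also $\omega=(1-\alpha)/(1+\alpha)+O(1/m)$, and $(1-\alpha)/(1+\alpha)\asymp\sigma^2$.

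The theorem now follows from (3) and (4). ∎

For a concrete case, generate independent $\mathcal N(\theta_0,1)$ responses and place the larger half in one stratum. Under a flat prior, $\Pi_v=\mathcal N(\langle v,y\rangle,1/n)$. Take $L=1$, $m=(q-1)/2$ and $q\to\infty$, so that $\sigma\to1/2$.

Under the first design, the marginal pseudo posterior contracts on $\theta_0$ at the root-$n$ rate. The pairwise one concentrates at $\theta_0\pm\frac1{30}\sqrt{2/\pi}$, with the sign set by the coin. Under the second design, the pairwise pseudo posterior contracts at the root-$n$ rate, and the marginal one concentrates at approximately $\theta_0\pm0.036\sqrt{2/\pi}$.

## 5. Application to a Constant Sampling Fraction

Let $V=\min_bN^{-2}\sum_{i,k}(R_{ik}-b)^2$ be the variance of the $N^2$ ratios $R_{ik}$.

**Corollary 5.1.** *Suppose (B1)–(B3) hold for a fixed $\kappa$, $N\to\infty$ and $\liminf f>0$. The following are equivalent:*

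1. *$\Pi_w$ is consistent for every sequence of populations and models satisfying (M);*
2. *$\Pi_x$ is consistent for every such sequence;*
3. *$V\to0$.*

*Proof.* If $\varepsilon(v)\to0$, then $\Pi_v$ is consistent by Proposition 3.1(a). For the converse, use the normal location model with $\Theta=[-2,2]$, a uniform prior and arbitrary responses $y_i\in[-1,1]$. Here $\Pi_v$ concentrates at $\langle v,y\rangle$. Consistency forces $\langle v-1,y\rangle\to0$ in probability, and hence in mean square. As the responses are arbitrary,

$$\varepsilon_\infty:=\sup_{\max_i|y_i|\le1}\|\langle v-1,y\rangle\|_P\to0.$$

Truncating a unit vector $g$ at level $A$ and using $|v_i-1|\le C/f$ gives $\varepsilon(v)\le A\varepsilon_\infty+C/(fA)$. Therefore $\varepsilon(v)\to0$. Statements 1 and 2 are now equivalent by (1).

Next,

$$R_{ik}-\mathbb ET^2=\mathbb E[X_iT(x_k-1)]+\mathbb E[T^2(x_i-1)],$$

so Lemma A.1(b) gives $V\le C\varepsilon(x)^2/f$. In the other direction, it suffices to consider $\|g\|\le1$ with $\langle g,1\rangle=0$. For such $g$ and any $b$,

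$$\mathbb E\langle x-1,g\rangle^2\le C\,\mathbb E\langle X,g\rangle^2=CN^{-2}\sum_{i,k}(R_{ik}-b)g_ig_k .$$

By Cauchy–Schwarz, $\varepsilon(x)^2\le C\sqrt V$. ∎

The hypotheses of the next result are conditions (A4), (A6) and (A7) of Williams and Savitsky (2018). We need (A6) only for distinct indices, and we do not need their third order condition (A5).

**Corollary 5.2.** *Suppose the sample size is fixed, $n/N$ has a limit in $(0,1)$, and $\pi_{ik}\ge1/\gamma$ for a constant $\gamma$. Suppose also that $\pi_{ikjl}/(\pi_{ik}\pi_{jl})=1+O(1/N)$ uniformly over distinct $i,j,k,l$. Then $\varepsilon(x)$ and $\varepsilon(w)$ are both $O(n^{-1/2})$. Under (M), $\mathbb E\|\Pi_w-\Pi_x\|_{TV}\to0$.*

*Proof.* We have $0\le W_i\le\gamma$ and $\mathbb EW_i=1-1/N$. For $i\ne j$,

$$\operatorname{Cov}(W_i,W_j)=\frac1{N^2}\sum_{k\ne i,\ l\ne j}\Big(\frac{\pi_{ikjl}}{\pi_{ik}\pi_{jl}}-1\Big)=O(1/N),$$

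because at most $3N$ terms have a repeated index and each is bounded by $\gamma$. The covariance matrix of $W$ thus has bounded absolute row sums.

For $\|g\|\le1$ with $\langle g,1\rangle=0$, it follows that $\mathbb E\langle W,g\rangle^2=O(1/N)$. Since $\langle W,1\rangle\ge n(n-1)/N^2$, we obtain $\varepsilon(w)=O(n^{-1/2})$. Apply (1) and Proposition 3.1(b). ∎

## 6. Conclusions

Under (B1)–(B3), the extent to which pairwise weights can improve on marginal weights, or fall behind them, is governed by $e^2/f$. At a constant sampling fraction, summing inverse pairwise probabilities over the whole sample does not enlarge the class of designs that give consistency across smooth parametric models. When the sampling fraction vanishes, neither class contains the other.

The separating designs are artificial. Their role is to show that agreement between the two weightings at small sampling fractions must come from further structure in the design, such as nearly independent primary units. We have not determined the corresponding thresholds for weights built from inclusion probabilities of order three or more.

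## Appendix A: Enabling Lemmas

Assume (B1)–(B3). Let $K_{ik}=1/R_{ik}$ for $i\ne k$, and let $K_{ii}=0$. Write $K_i$ for the $i$th row, and define

$$(Ky)_i=\langle K_i,y\rangle,\qquad\Phi(y)=y\cdot Ky,\qquad h=Kx,\qquad Q=\langle x,h\rangle,\qquad a_i=\frac1N\sum_kR_{ik}=\mathbb E[X_iT].$$

Since $W=\Phi(X)=T^2\Phi(x)$, we have $\Phi(x)=xh=Qw$.

By (B1), $T$ and $a_i$ lie in $[\kappa^{-2},\kappa^2]$. By (B2), $K_{ik}\le\kappa$ and so $h_i\le\kappa$. By (B1) and (B3), $h_i\ge c$ for $i\in S$. Hence

$$T\asymp Q\asymp a_i\asymp1,\qquad h_i\asymp1\ \ (i\in S),\qquad w_i\asymp x_i\asymp X_i\asymp\delta_i/f.\tag{5}$$

Because $\langle x,w/x\rangle=1$, we also have

$$\Delta=\min_b\|w/x-b\|_x .\tag{6}$$

**Lemma A.1.** *Let $v$ be any nonnegative random vector supported on $S$ with $\langle v,1\rangle=1$. Put $e=\varepsilon(v)$ and $t=e^2/f$, and let $g$ be non-random.*

*(a) $e^2\ge1/n-1/N\ge1/(\kappa n)$.*

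*(b) $\|\mathbb E[Y(v-1)]\|\le e\|Y\|_P$ for every random variable $Y$.*

*(c) $\mathbb E[X_i\langle v-1,g\rangle^2]\le\kappa t\|g\|^2$ for every $i$.*

*(d) Let $D$ be a random vector with $|D_i|\le A$ on $S$, and let $\|g\|\le1$. Then*
$$\|\langle|g|v,|D|\rangle\|_P\le2Ae+\big(2\|\mathbb E[vD^2]\|\big)^{1/2}.$$

*Proof.* (a) Summing over an orthonormal basis gives $Ne^2\ge\mathbb E\|v-1\|^2\ge\mathbb E[N/|S|]-1\ge N/n-1$.

(b) Take the inner product with a unit vector and apply Cauchy–Schwarz.

(c) Use $X_i\le\kappa/f$.

(d) Let $Y=\langle|g|,v\rangle$, and note that $\langle|g|,1\rangle\le1$. On $\{Y>2\}$, the quantity $\langle|g|v,|D|\rangle$ is at most $AY\le2A\langle|g|,v-1\rangle$. On $\{Y\le2\}$, its square is at most $2\langle|g|,vD^2\rangle$, whose mean is at most $2\|\mathbb E[vD^2]\|$. ∎

The next two lemmas concern the scaling map $\Phi$, first on the population and then on the sample. The existence statement is classical.

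**Lemma A.2.** *If $N\ge8\kappa^3$, there is a non-random vector $z$ with $\Phi(z)=1$ and $z_i\asymp1$.*

*Proof.* Consider the function

$$u\mapsto\sum_{i\ne k}\Big\{K_{ik}\exp(u_i+u_k)-\frac N{N-1}(u_i+u_k)\Big\}.$$

It tends to infinity with $\|u\|$, because $u\mapsto(u_i+u_k)_{i\ne k}$ is injective for $N\ge3$. At a minimizer, $z=\exp(u)$ satisfies $\Phi(z)=1$.

Let $z_j$ be the largest coordinate. By Cauchy–Schwarz,

$$\Big(\frac1N\sum_{k\ne j}\sqrt{z_k}\Big)^2\le(Kz)_j\,a_j\le\kappa^2/z_j .$$

This gives $\min_iz_i\le4\kappa^2/z_j$. Since $z_k\le\sqrt{z_jz_k}$, it also gives $N^{-1}\sum_{k\ne j}z_k\le\kappa$. Hence $1/z_i=(Kz)_i\le\kappa(\kappa+z_j/N)$ for every $i$, and so $z_j\le4\kappa^3(\kappa+z_j/N)$. For $N\ge8\kappa^3$ we conclude that $z_j\le8\kappa^4$, and then that $1/z_i\le2\kappa^2$. ∎

**Lemma A.3.** *If $y$ is supported on $S$ and $y_i\asymp x_i$, then*
$$\|y/x-1\|_x\le C\|\Phi(y)/\Phi(x)-1\|_x.$$

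*Proof.* Let $u_i=\log(y_i/x_i)$ on $S$ and $u_i=0$ elsewhere, so that $|u_i|\le C$. Call $(i,k)\in S\times S$ good if $i\ne k$ and $R_{ik}\le\kappa$. By the symmetry of $K$,

$$\langle\Phi(y)-\Phi(x),u\rangle=\frac1{2N^2}\sum_{i,k\in S}K_{ik}x_ix_k\{\exp(u_i+u_k)-1\}(u_i+u_k)\ge\frac c{n^2}\sum_{\text{good}}(u_i+u_k)^2 .$$

The sum of $(u_i+u_k)^2$ over all of $S\times S$ is at least $2|S|\sum u_i^2$. By (B3) and $(u_i+u_k)^2\le2u_i^2+2u_k^2$, the pairs that are not good contribute at most $|S|\sum u_i^2$. The right side is therefore at least $c\|u\|_x^2$.

Since $\Phi(x)\le\kappa x$, the left side is at most $\kappa\|\Phi(y)/\Phi(x)-1\|_x\|u\|_x$. Finally, $|y_i/x_i-1|\le C|u_i|$. ∎

For the rest of this appendix, fix $v\in\{x,w\}$, put $e=\varepsilon(v)$ and $t=e^2/f$, and assume that $t<1/(8\kappa^4)$. Then $e\le\sqrt t$, and Lemma A.1(a) gives $1/n\le\kappa t$ and $N>8\kappa^3$. Let $\Delta_v=\|v/x-1\|_x$, which is $0$ for $v=x$ and $\Delta$ for $v=w$.

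**Lemma A.4.** $\mathbb E\Delta_v^2\le Ct$.

*Proof.* We may assume $v=w$. Put $y=\sqrt Q\,zw$ and $\rho=y/x-1$. On $S$,

$$\Phi(y)/\Phi(x)-1=z\cdot K(zw)-1=z\cdot K\big(z(w-1)\big).$$

The $i$th coordinate is $z_i\langle K_iz,w-1\rangle$, where $K_iz$ is bounded and non-random. Lemmas A.3 and A.1(c) give $\mathbb E\|\rho\|_x^2\le Ct$.

We next show that $z$ is nearly constant. Let $\beta=\mathbb E[T\sqrt Q]$. Taking expectations in $X_i(1+\rho_i)=z_iT\sqrt Q\,w_i$ gives

$$\beta z_i-1=\mathbb E[X_i\rho_i]-z_i\,\mathbb E[T\sqrt Q\,(w_i-1)].$$

Now $(\mathbb E[X_i\rho_i])^2\le\mathbb E[X_i\rho_i^2]$, whose average over $i$ is at most $Ct$. By Lemma A.1(b), the last term has norm at most $Ce$. Hence $\|\beta z-1\|^2\le Ct$.

Finally, $w/x-\beta/\sqrt Q=(1+\rho-\beta z)/(\sqrt Q\,z)$ on $S$. By (6), $\Delta\le C(\|\rho\|_x+\|\beta z-1\|_x)$. Square, take expectations and use $\mathbb Ex_i\le C$. ∎

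This bound has order $\sqrt t$. To improve it, we show that each row of $K$ is nearly constant. Define

$$H_{ik}=K_{ik}-1/a_i,\qquad\eta_i=\frac1N\sum_kR_{ik}H_{ik}^2,\qquad\psi_i=\mathbb E[X_i\Delta_v^2].$$

**Lemma A.5.** $\|\psi\|+\|\eta\|\le Ct$.

*Proof.* By (5), $0\le\psi_i\le C\,\mathbb E[v_i\Delta_v^2]$ and $\Delta_v\le C$. Lemmas A.1(b) and A.4 give

$$\|\psi\|\le C\big(\mathbb E\Delta_v^2+e\|\Delta_v^2\|_P\big)\le C(t+e\sqrt t)\le Ct.$$

Fix $i$ and write

$$R_{ik}-a_i=\mathbb E[X_iT(v_k-1)]+\mathbb E[X_iX_k(1-v_k/x_k)].$$

As a vector in $k$, the first term has norm at most $e\|X_iT\|_P\le C\sqrt t$. By Cauchy–Schwarz, the square of the second is at most $R_{ik}\,\mathbb E[X_iX_k(1-v_k/x_k)^2]$. Using (B2), we obtain

$$\frac1N\sum_k\frac{(R_{ik}-a_i)^2}{R_{ik}}\le Ct+2\,\mathbb E[X_iT\Delta_v^2]\le C(t+\psi_i).$$

For $k\ne i$ we have $R_{ik}H_{ik}^2=(R_{ik}-a_i)^2/(a_i^2R_{ik})$. The term $k=i$ adds $1/(N\pi_ia_i^2)\le C/n\le Ct$ to $\eta_i$. Thus $\eta_i\le C(t+\psi_i)$. ∎

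Let $\mu=K1$ and $F=K(v-1)$, and put $\Gamma=\min_b\|\mu-b\|$. Expanding the square in $\eta_i$ gives

$$\mu_i=(1-2/N)/a_i+\eta_i.\tag{7}$$

In particular, $c\le\mu_i\le\kappa$. Since $v-1$ sums to zero, $F_i=\langle H_i,v-1\rangle$. Also $\|H_i\|^2\le\kappa\eta_i$ by (B2). Lemma A.1(c) then gives the second of the bounds

$$|F_i|\le\kappa,\qquad\mathbb E[X_iF_i^2]\le Ct\,\eta_i.\tag{8}$$

**Lemma A.6.** *$\|\Delta\|_P\le C(\Gamma+t)$ and $|\varepsilon(w)-\varepsilon(x)|\le C(\Gamma+e+t)$.*

*Proof.* Let $b=\langle\mu,1\rangle\asymp1$ and $D=Kv-b=(\mu-b)+F$. Then $|D_i|\le C$, and (8) and Lemma A.5 give

$$\mathbb E\|D\|_x^2\le C\big(\Gamma^2+t\langle\eta,1\rangle\big)\le C(\Gamma+t)^2.\tag{9}$$

We claim that $\Delta_v\le C\|D\|_x$. This is trivial for $v=x$. For $v=w$, apply Lemma A.3 to $y=\sqrt{Q/b}\,w$, for which $\Phi(y)/\Phi(x)-1=D/b$, and use (6).

Next, $|h_i-(Kv)_i|\le\kappa\langle|x-v|,1\rangle\le\kappa\Delta_v$. Hence $|h_i-b|\le|D_i|+C\|D\|_x$, and averaging with weights $x$ gives $|Q-b|\le C\|D\|_x$. For $i\in S$, therefore,

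$$|w_i/x_i-1|=|h_i-Q|/Q\le C(|D_i|+\|D\|_x).$$

Together with (9), this proves the first bound. It also shows that, for $\|g\|\le1$,

$$|\langle w-x,g\rangle|\le C\big\{\langle|g|v,|\mu-b|\rangle+\langle|g|v,|F|\rangle+\|D\|_x\langle|g|,v\rangle\big\}.$$

We bound the three terms in $\|\cdot\|_P$. Writing $v=1+(v-1)$ shows that the first is at most $\Gamma+Ce$. By the same splitting and (9), the third is at most $C(\Gamma+t+e)$. By Lemma A.1(d), (8) and Lemma A.5, the second is at most $Ce+C(t\|\eta\|)^{1/2}\le C(e+t)$. ∎

**Lemma A.7.** *$\Gamma\le C(\tau\varepsilon(x)+t)$ and $\Gamma\le C(e+t)$.*

*Proof.* Since $\mathbb E[X_i-T]=0$,

$$a_i-\mathbb ET^2=\mathbb E[(T-1)(X_i-T)]=\mathbb E[T(T-1)(x_i-1)].$$

By Lemma A.1(b), this vector has norm at most $C\tau\varepsilon(x)$. The first bound follows from (7) and Lemma A.5. When $v=x$, it implies the second.

Let $v=w$. We have $X_ih_i=TQw_i$ and $h_i=\mu_i+F_i+\langle H_i,x-w\rangle$. Taking expectations gives

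$$\mu_i-\mathbb E[TQ]=\mathbb E[TQ(w_i-1)]-\mathbb E[X_iF_i]-\mathbb E[X_i\langle H_i,x-w\rangle].$$

The first term on the right has norm at most $Ce$, by Lemma A.1(b). By (8), the second is at most $C(t\eta_i)^{1/2}\le C(t+\eta_i)$ in absolute value.

For the third, note that $|\langle H_i,x-w\rangle|\le\|H_i\|_x\Delta$ and $\mathbb E[X_i\|H_i\|_x^2]\le C\eta_i$. By Cauchy–Schwarz, its absolute value is at most $C(\eta_i\psi_i)^{1/2}\le C(\eta_i+\psi_i)$. Lemma A.5 completes the proof. ∎

## Appendix B: Calculation of Weights for the Separating Designs

*Proof of Proposition 4.1.*

*Inclusion probabilities.* Given the coin, unit $i$ is included with probability $p_i=m_\pm/q^2=f(1+\omega\chi_i)$. Hence $\pi_i=f$ and $x_i=\delta_i/f$.

Give two distinct households of one stratum the sign $s=+1$ if the direction joining them lies in $\mathcal D$, and $s=-1$ otherwise. If the stratum is heavy, both lie on the selected lines with probability

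$$\frac{1+s}{q+1}\cdot\frac rq+\Big(1-\frac{1+s}{q+1}\Big)\frac{r(r-1)}{q(q-1)}=\frac{r(rq-1)}{q(q^2-1)}(1+\sigma s).$$

Their joint inclusion probabilities, given that the stratum is heavy or light, are therefore

$$\pi^+_{ik}=\frac{m_+(m_+-1)}{q^2(q^2-1)}(1+\sigma s),\qquad\pi^-_{ik}=\frac{m_-(m_--1)}{q^2(q^2-1)},\tag{10}$$

and $\pi_{ik}=(\pi^+_{ik}+\pi^-_{ik})/2$. Across strata, the joint probability is $m_+m_-/q^4$ for either outcome of the coin. Since $\sigma\le1/2$, we have $R_{ik}\asymp1$ for units in different households. Within a household, $R_{ik}=1/f$. As $L\le|S|/4$ and $f\le1/8$, conditions (B1)–(B3) hold.

*Marginal weights.* Let $\tilde v_i=\delta_i/p_i$. Then $\langle\tilde v-1,g\rangle$ is the average of the errors of the two stratum sample means.

If the direction in the heavy stratum were uniform on all $q+1$ directions, the formula for $\pi^+_{ik}$ would hold with $s=0$. The sample mean would then have the same mean square error as under simple random sampling. Restricting the direction to $\mathcal D$ conditions on an event of probability $1/2$, which at most doubles that error. Hence

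$$\mathbb E\big[\langle\tilde v-1,g\rangle^2\mid\text{coin}\big]\le C\|g\|^2/m,\tag{11}$$

even when $g$ depends on the coin. Since $x=(1+\omega\chi)\tilde v$, the bound for $x$ follows.

*Pairwise weights.* For $i\in S$ we have $p_iW_i\asymp1$. Given the coin and $i\in S$, the mean of $p_iW_i$ is

$$\frac1N\sum_{k\ne i}\frac{\Pr(i,k\in S\mid\text{coin})}{\pi_{ik}}.$$

The other stratum contributes $1/2$, and the household of $i$ contributes $O(q^{-2})$. The stratum of $i$ contains $(q^2-1)/2$ further households of each sign. By (10), the mean equals

$$1+\frac{\chi_i}4\sum_{s=\pm1}\frac{\lambda(1+\sigma s)-1}{\lambda(1+\sigma s)+1}+O(q^{-2})=1+\zeta\chi_i+O(q^{-2}).$$

If $i$ is in the heavy stratum, this mean is unchanged when we also condition on the selected lines. Indeed, as seen from the household of $i$, those lines always contain $q-1$ other households in one direction of $\mathcal D$ and $r-1$ in every other direction.

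Under this conditioning, in either stratum, the other selected households in the stratum of $i$ form a simple random sample of size $m_\pm-1$. Each contributes $O(1/m)$ to $p_iW_i$, and all remaining contributions are constant. The conditional variance is thus $O(1/m)$. We may therefore write

$$W=\tilde v\,(1+\zeta\chi+D),\qquad|D_i|\le C,\qquad\mathbb E[\tilde v_iD_i^2]\le C/m .$$

Put $\phi=1+\zeta\chi$, so that $\langle\phi,1\rangle=1$ and $|\phi_i|\le3/2$. By (11) and Lemma A.1(d), $\|\langle W-\phi,g\rangle\|_P\le Cm^{-1/2}$ for every $\|g\|\le1$. Finally, $\langle W,1\rangle\asymp1$ and

$$\langle w-\phi,g\rangle=\frac{\langle W-\phi,g\rangle-\langle\phi,g\rangle\langle W-\phi,1\rangle}{\langle W,1\rangle},$$

which gives the bound for $w$. ∎
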